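# On the Exit Time of Coupled Brownian Motions from a Square-root Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how quickly $n$ arbitrarily dependent Brownian motions in a common filtration can be made to leave the region $\|x\|_\infty<c\sqrt{1+t}$. For independent coordinates the exit time has a polynomial tail whose exponent varies continuously with $c$. For the best coupling we find an abrupt transition at
$$c^2=2\ln n+\ln\ln n+2\ln\ln\ln n+2-\ln(4\pi)+o(1).$$
Just below this value, some coupling exits almost surely before a deterministic time $(\ln n)^{O(1)}$. Just above it, the exit time of every coupling has an infinite moment of order $O(1/\ln\ln n)$. Our potential functions also yield common slow points for coupled Brownian motions and prove a conjectured inequality of Harvey, Liaw and Portella.

*Keywords:* Exit time, Square-root boundary, Co-adapted coupling, Slow points, Confluent hypergeometric function.
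*2020 MSC:* 60G40, 60G44, 60J65

## 1. Introduction

Call a process $(X_t)_{t\ge0}$ in $\mathbb R^n$ a *coupling* if its coordinates $(X_{t,i})_{t\ge 0}$ are standard Brownian motions with respect to one common filtration. Their covariations are unrestricted and may react to the past. This paper concerns the exit times and critical widths
$$\tau_c:=\inf\{t\ge0:\|X_t\|_\infty\ge c\sqrt{1+t}\},\qquad \kappa_n(p):=\sup\{c:\tau_c\in L^p\text{ for some coupling}\},$$
where $0<p\le\infty$.

The question is prompted by Harvey, Liaw and Portella [8], who study the best constant $K_n$ in $\mathrm E[\|X_\tau\|_\infty]\le K_n\mathrm E[\sqrt\tau]$. We take this constant over all couplings and stopping times. They prove $c_n\le K_n\le\lambda(n-1)$ for two explicit constants, whose squares are $2\ln n+\ln\ln n+O(1)$ and $2\ln n+2\ln\ln n+O(1)$. Their upper bound allows any dependence. Their lower bound uses none: $c_n$ is the critical width for $\mathrm E[\sqrt{\tau_c}]<\infty$ when the coordinates are independent. How much can dependence speed up this exit?

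For $n=1$, Breiman [1] and Shepp [16] determined the tail exponent $\alpha(c)$ in $\Pr[\tau_c>t]\asymp t^{-\alpha(c)}$. It governs the slow points of Brownian motion [3, 7, 12], and as $c\to\infty$ it is asymptotic to
$$\nu=\nu(c):=\frac{c\,e^{-c^2/2}}{\sqrt{2\pi}}.$$
Later work treats non-crossing Brownian motions [6], random walks [4] and self-similar Gaussian processes [10], each with a fixed law. Independent coordinates give the exponent $n\alpha(c)$, and by the Gaussian correlation inequality [14] no jointly Gaussian coupling exits faster. Without a common filtration the question is trivial, since two Brownian paths can be paired so that one always exits by the median exit time. We know of no earlier work on the case in between, beyond the bounds $c_n\le\kappa_n(1/2)\le K_n\le\lambda(n-1)$ implicit in [8].

We show that the answer is decided by
$$\rho(n,c):=n\,\nu(c)\ln(c^2).$$
For every $\varepsilon>0$ there is a $C$ such that the following hold for all large $c$ and all $n$.

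* If $\rho\le 2/e-\varepsilon$, then **every** coupling has $\Pr[\tau_c>t]\ge(1+t)^{-C/\ln c}$ for all $t$ (Theorem 2.3).
* If $\rho\ge 2/e+\varepsilon$, then **some** coupling has $\tau_c\le c^C$ almost surely (Theorem 4.1).

If $c^2=2\ln n+\ln\ln n+2\ln\ln\ln n+y$ with $y$ fixed, then $\rho\to e^{-y/2}/\sqrt\pi$. Since $\tau_c$ increases with $c$, for every fixed $p\in(0,\infty]$ we obtain
$$\kappa_n(p)^2=2\ln n+\ln\ln n+2\ln\ln\ln n+2-\ln(4\pi)+o(1).\tag{1}$$
Thus a bounded exit time costs no more than a single finite moment. It can be achieved at widths where independent coordinates have a tail exponent of order $1/\ln\ln n$. In particular $K_n>c_n$ for large $n$, whereas [8] asked whether the two are equal.

The two factors in $2/e$ have separate origins. The $2$ comes from the polygon inequality: a weighted sum of Brownian increments can be made to vanish only if no weight exceeds half of the total. The $1/e$ is the oscillation threshold of the delay equation $S'(s)=-rS(s-1)$.

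Section 2 proves the survival bound and applies the same potentials to slow points. Section 3 gives a discrete-time bound, in which we reach only $1/e$ in place of $2/e$, and proves Conjecture 5.7 of [8]. Section 4 constructs the coupling with bounded exit time. Section 5 proves the facts about special functions used along the way.

## 2. Continuous-time Martingales

Let $M$ be the confluent hypergeometric function of the first kind. For $0<a\le1/2$ define
$$\psi_a(x):=1-M\Big(-a,\frac12,\frac{x^2}2\Big),\qquad \phi_a(t,x):=t^a\big(\psi_a(x/\sqrt t)-1\big).$$
These functions are classical [2, 16], and $\phi_{1/2}$ is the potential of [8]. We shall let $a$ tend to zero as $c$ grows. The next lemma is proved in Section 5.

**Lemma 2.1.** Let $0<a\le1/2$.

(i) The function $\psi_a$ is even, vanishes at $0$, is increasing on $[0,\infty)$, and satisfies $\psi_a''-x\psi_a'=2a(1-\psi_a)$. Hence $\partial_t\phi_a+\frac12\partial_{xx}\phi_a=0$.

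(ii) For $x>0$ we have $(x-8/x)\,\psi_a(x)\le\psi_a'(x)\le x\,(\psi_a(x)+2a)$.

(iii) If $a=1/\ln(c^2)$, then $n/\psi_a(c)\le(e+o(1))\,\rho(n,c)$ as $c\to\infty$, uniformly in $n$.

Summing $\phi_a$ over the coordinates, as in [8], already covers the range $\rho\le1/e-\varepsilon$.

**Proposition 2.2.** If $\psi_a(c)\ge n$, then for every coupling and every $t\ge0$,
$$n+(\psi_a(c)-n)\,\mathrm E[(1+\tau_c)^a;\tau_c\le t]\le n(1+t)^a\Pr[\tau_c>t].\tag{2}$$
In particular, $\Pr[\tau_c>t]\ge(1+t)^{-a}$.

*Proof.* By Itô's formula, $\Phi_t:=\sum_i\phi_a(1+t,X_{t,i})$ is a local martingale with $\Phi_0=-n$. It is bounded up to time $t\wedge\tau_c$. We always have $\Phi_t\ge-n(1+t)^a$, and at the exit time we have $\Phi_{\tau_c}\ge(\psi_a(c)-n)(1+\tau_c)^a$. Optional stopping gives (2). $\square$

### 2.1. The sharp range

To gain a factor of two, we count a coordinate twice when it reaches the boundary. This creates a large drift. However, the drift appears only when one coordinate outweighs all the others together, and then no coupling can cancel its noise. An exponential transform lets that noise pay for the drift.

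**Theorem 2.3.** For every $\varepsilon>0$ there are $C$ and $c_0$ with the following property. If $c\ge c_0$ and $\rho(n,c)\le2/e-\varepsilon$, then every coupling satisfies
$$\Pr[\tau_c>t]\ge(1+t)^{-C/\ln c},\qquad\forall t\ge0.$$

*Proof.* Set $a:=1/\ln(c^2)$, $A:=\psi_a(c)$, $\delta:=\min\{\varepsilon/2,1/4\}$ and $\ell:=2-3\delta$. By Lemma 2.1(iii), $n/A\le\ell$ for large $c$.

We work in the time $s=\ln(1+t)$. The processes $U_i:=X_{t,i}/\sqrt{1+t}$ satisfy $\mathrm dU_i=-\frac12U_i\,\mathrm ds+\mathrm dW_i$, where the $W_i$ are Brownian motions in a common filtration. Put $Y_i:=\psi_a(U_i)/A$ and $g_i:=\psi_a'(U_i)/A$. Until the exit we have $Y_i\in[0,1]$, and Lemma 2.1 gives
$$\mathrm dY_i=a(1/A-Y_i)\,\mathrm ds+g_i\,\mathrm dW_i,\qquad |g_i|\le c\,(Y_i+2a/A)\le 2c.\tag{3}$$

Define
$$f(y):=y+\delta^{-3}(y-1+\delta)_+^3,\qquad\Psi:=\sum_if(Y_i).$$
On $[0,1]$ we have $1\le f'\le4/\delta$ and $0\le f''\le6/\delta^2$. Let $\zeta$ be the first time that $\Psi=\ell$. Since $\Psi$ starts at $0$ and $f(1)=2$, the exit cannot occur before $\zeta$. The drift of $\Psi$ is
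$$\beta=\sum_i\Big(af'(Y_i)(1/A-Y_i)+\tfrac12f''(Y_i)g_i^2\Big).$$
Let $v:=\mathrm d[\Psi]/\mathrm ds$. The densities $\mathrm d[W_i,W_j]/\mathrm ds$ form a Gram matrix of unit vectors, so the triangle inequality gives, for each $i$,
$$\sqrt v\ge f'(Y_i)|g_i|-\sum_{j\ne i}f'(Y_j)|g_j|.\tag{4}$$
Before $\zeta$ there are two cases.

*Case 1: all $Y_i\le1-\delta$.* Then $\beta=a(n/A-\Psi)\le a(\ell-\Psi)$.

*Case 2: some $Y_i>1-\delta$.* Then $\sum_{j\ne i}Y_j\le1-2\delta$, so $f'(Y_j)=1$ and $f''(Y_j)=0$ for $j\neq i$. By (3),
$$\sum_{j\ne i}|g_j|\le c(1-2\delta+4a).$$
By Lemma 2.1(ii), $(\ln\psi_a)'\ge c-2$ on $[c-1,c]$. Therefore $Y_i>1/2$ forces $|U_i|\ge c-1$, and then $|g_i|\ge(c-2)(1-\delta)$. For large $c$, (4) yields
$$\sqrt v\ge\delta c-2-4ac\ge\delta c/2.$$
Also $\beta\le8a/\delta+12c^2/\delta^2\le13c^2/\delta^2$. Hence $\beta\le mv/2$, where $m:=104/\delta^4$.

Now let $G:=e^{m(\ell-\Psi)}-1$. Its drift is $me^{m(\ell-\Psi)}(mv/2-\beta)$, which is nonnegative in Case 2. In Case 1, writing $y=m(\ell-\Psi)\in[0,2m]$, the drift is at least
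$$-aye^y\ge-a(1+y)(e^y-1)\ge-a(1+2m)G.$$
So $e^{a(1+2m)s}G_s$, stopped at $\zeta$, is a submartingale. Up to $\zeta$ we have $0\le G\le G_0$, and $G_\zeta=0$. It follows that $\Pr[\zeta>s]\ge e^{-a(1+2m)s}$, which proves the theorem. $\square$

### 2.2. Common slow points

Inequality (2) also gives times at which all coordinates are slow together. We use a restarting argument of the kind familiar from one dimension [3, 7].

**Corollary 2.4.** Suppose $\psi_a(c)>n$ for some $a\in(0,1/2]$. For every coupling, almost surely there is a dense set of times $t$ with
$$\limsup_{h\downarrow0}\frac{\|X_{t+h}-X_t\|_\infty}{\sqrt h}\le c.$$

*Proof.* For $t\ge1$, (2) gives
$$\mathrm E[\tau_c\wedge t]\le t\Pr[\tau_c>t]+t^{1-a}\,\mathrm E[(1+\tau_c)^a;\tau_c\le t]\le C_1t\Pr[\tau_c>t],$$
where $C_1:=1+2n/(\psi_a(c)-n)$. This bound also holds conditionally for the process restarted at a stopping time.

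Fix $0<\delta<h$. Let $T_0:=0$, and let $T_{k+1}$ be the first $t>T_k$ with $\|X_t-X_{T_k}\|_\infty=c\sqrt{\delta+t-T_k}$. Let $k^*$ be the first $k$ with $T_{k+1}-T_k>h$, which is finite by Proposition 2.2. By Brownian scaling,
$$\mathrm E[T_{k^*}]\le\sum_k\mathrm E[(T_{k+1}-T_k)\wedge h;\,k^*\ge k]\le C_1h\sum_k\Pr[k^*=k]=C_1h.$$
So for any $r>0$, with probability at least $1-C_1h/r$, the compact set
$$\{t\in[0,r]:\|X_{t+s}-X_t\|_\infty\le c\sqrt{\delta+s}\ \text{ for all }s\le h\}$$
is nonempty. These sets decrease as $\delta\downarrow0$, so the same holds for $\delta=0$. Now let $h\downarrow0$, and repeat the argument on every rational interval. $\square$

By Lemma 2.1(iii), the corollary applies with $c^2=2\ln n+\ln\ln n+2\ln\ln\ln n+O(1)$. We do not know whether the triple logarithm is needed here.

## 3. Discrete-time Martingales

The potentials are mixtures of exponential martingales, in the sense of Robbins and Siegmund [13]. In Section 5 we show that
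$$\phi_a(t,x)=C_a\int_0^\infty\big(e^{-\theta^2t/2}\cosh(\theta x)-1\big)\frac{\mathrm d\theta}{\theta^{1+2a}},\qquad C_a:=\frac{2^{1+a}a}{\Gamma(1-a)}.\tag{5}$$

**Lemma 3.1.** Let $\xi$ have mean zero and take values in an interval of length $2$. Then $\mathrm E[\phi_a(t+1,x+\xi)]\le\phi_a(t,x)$ for all $t>0$ and $x\in\mathbb R$.

*Proof.* Hoeffding's lemma [9] states that $\mathrm E[e^{\theta\xi}]\le e^{\theta^2/2}$ for all real $\theta$. Hence $\mathrm E[\cosh(\theta(x+\xi))]\le e^{\theta^2/2}\cosh(\theta x)$. Insert this in (5). $\square$

For $q\in[0,2]$, $z\in(0,1)$ and $w\in\mathbb R$, take $a=1/2$, $\xi\in\{q,q-2\}$, $t=z^{-2}-1$ and $x=w/z$. The lemma then becomes Conjecture 5.7 of [8], whose remaining case $z=0$ is trivial.

**Theorem 3.2.** Let $(S_t)_{t\in\mathbb N}$ be a martingale in $\mathbb R^n$ with $S_0=0$. Suppose each increment $S_{t,i}-S_{t-1,i}$ lies in a predictable interval of length $2$. If $\psi_a(c)\ge n$, then
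$$\Pr\big[\|S_s\|_\infty<c\sqrt{1+s}\ \text{ for all }s\le t\big]\ge(1+t)^{-a}.$$

*Proof.* By Lemma 3.1, $\sum_i\phi_a(1+t,S_{t,i})$ is a supermartingale. The proof of Proposition 2.2 applies, since overshooting the boundary only increases the potential. $\square$

## 4. Lower Bound on $\kappa_n$

**Theorem 4.1.** For every $\varepsilon>0$ there are $C$ and $c_0$ with the following property. If $c\ge c_0$ and $\rho(n,c)\ge2/e+\varepsilon$, then some coupling satisfies $\tau_c\le c^C$ almost surely.

The construction collects the coordinates that are moderately ahead into groups, one group for each time scale. Each group has a *mass*, which is roughly the expected number of its members that will reach the boundary. A group of mass slightly above $2$ can be steered to a certain exit. New groups have mass only of order $1/\ln c$, but order $\ln c$ groups are available at once. We use fair bets to move their mass into a single group.

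Put $\rho_0:=2/e+\varepsilon$ and fix $\eta\in(0,1/10)$ with $2e^{7\eta-1}\le\rho_0$. Throughout this section $c$ is large, and implied constants may depend on $\varepsilon$ and $\eta$. Define
$$L:=\ln(c^2),\qquad b:=L^2,\qquad t_k:=c^2e^{2\eta k},\qquad\theta_k:=b/\sqrt{t_k},$$
$$D:=\Big\lfloor\frac1\eta\ln\frac c{8b}\Big\rfloor\sim\frac L{2\eta},\qquad\mu:=\frac{e^{\eta-1}}D,\qquad H:=2e^{3\eta}.$$
Extra coordinates can only hasten the exit, so we may assume $n=\lceil\rho_0/(\nu L)\rceil$. In particular $n\le1/\nu$.

### 4.1. The schedule of bets

Consider the following deterministic procedure on a list of *stakes*, initially empty. Round $j=1,2,\dots$ has two steps.

1. Add a stake $s_j:=\min\{\mu,\,1-\text{(sum of the current stakes)}\}$.
2. Let $q_j$ be the current value of $s_{j-D}$, with $q_j:=0$ if $j\le D$. If $q_j=1$, stop. Otherwise delete $s_{j-D}$, if present, and divide the other stakes by $1-q_j$.

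The sum of the stakes never exceeds $1$. The next lemma is a form of the classical oscillation criterion for delay difference equations [5]. The same threshold appears in Shearer's analysis of the local lemma [15].

**Lemma 4.2.** The procedure stops in some round $J=O(D)$.

*Proof.* Once the stakes sum to $1$, they keep this sum and all new stakes are zero. The procedure then stops within $D$ further rounds.

Let $r:=\lceil3/\eta\rceil$, and suppose the sum stays below $1$ through round $(r+1)D+1$. Then every stake added in these rounds starts at $\mu$. After step 1 of round $j>D$ we therefore have
$$s_{j-l}\ge\mu\exp(q_{j-l}+\dots+q_{j-1}),\qquad0\le l\le D.\tag{6}$$
We claim that $Dq_j\ge y_m:=e^{m\eta-1}$ whenever $m\geq1$ and $j>mD$. For $m=1$ this follows from $q_j\ge\mu$. If it holds for $m$ and $j>(m+1)D$, then (6) with $l=D$ gives
$$Dq_j\ge e^{\eta-1}e^{y_m}\ge e^\eta y_m=y_{m+1},$$
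using $e^y\ge ey$. This proves the claim.

In round $(r+1)D+1$, (6) now shows that the stakes sum to at least
$$\mu\sum_{l=0}^D\frac{l\,y_r}D\ge\frac{y_r}{2e}>1,$$
a contradiction. $\square$

Note that $t_J=c^{O(1)}$.

### 4.2. Steering a group

Define
$$u_k(t,x):=\nu\int_{\theta_k}^{e^\eta\theta_k}e^{\theta x-\theta^2(1+t)/2}\,\frac{\mathrm d\theta}\theta.$$
This positive function solves $\partial_tu_k+\frac12\partial_{xx}u_k=0$, and
$$\theta_ku_k\le\partial_xu_k\le e^\eta\theta_ku_k.\tag{7}$$

**Lemma 4.3.** If $|x|\le c\sqrt{1+t}$, then

(i) $u_k(t,x)<e^\eta$;

(ii) $u_k(t,x)\le ce^{-c^2/8}$ if $t\le t_{k+D+1}$;

(iii) $u_k(t,x)\le ce^{-2c^2}$ if $t\ge9c^2/\theta_k^2$.

*Proof.* Substituting $y=\theta\sqrt{1+t}$ gives
$$u_k(t,x)\le\frac c{\sqrt{2\pi}}\int_Ie^{-(y-c)^2/2}\,\frac{\mathrm dy}y,\qquad I:=\theta_k\sqrt{1+t}\cdot[1,e^\eta],$$
and $\int_I\mathrm dy/y=\eta$. The part with $y\ge c-\sqrt c$ contributes at most $c/(c-\sqrt c)$, and the rest at most $ce^{-c/2}$. This proves (i). In case (ii) we have $y\le\sqrt2\,be^{\eta(D+2)}\le c/2$ on $I$. In case (iii) we have $y\ge3c$ on $I$. $\square$

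We control a sum of values of $u_k$ by directing the noise along its level sets, a familiar device in stochastic target problems [17]. Keeping every coordinate at unit speed requires the polygon inequality, as it does for Gaussian variables with a constant sum [18]. Let
$$\Delta:=\Big\{\gamma\in[0,e^{-\eta}/2]^n:\sum_i\gamma_i=1\Big\}.$$

**Lemma 4.4.** For some $d$ there are Lipschitz maps $v_1,\dots,v_n$ from $\mathbb R^n$ to the unit sphere of $\mathbb R^d$ such that $\sum_i\gamma_iv_i(\gamma)=0$ for all $\gamma\in\Delta$.

*Proof.* Each entry of $\gamma\in\Delta$ is smaller than the sum of the others, so its positive entries are the side lengths of a nondegenerate planar polygon. Thus $\sum_i\gamma_iw_i=0$ for unit vectors $w_i\in\mathbb R^2$, two of which have positive weights and are not parallel. The implicit function theorem, applied to the angles of these two, extends $(w_i)$ to a smooth solution near $\gamma$.

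Cover $\Delta$ by finitely many such neighbourhoods, with solutions $w^{(l)}$. Choose smooth functions $\chi_l$ supported in them with $\sum_l\chi_l^2=1$ on $\Delta$. Define $v_i:=(\chi_lw_i^{(l)})_l$ on $\Delta$, and extend it by the nearest-point projection onto $\Delta$. $\square$

Let $n':=n-2J$. Take independent standard Brownian motions $B$ in $\mathbb R^{n'}$, $W$ in $\mathbb R$ and $Z$ in $\mathbb R^d$, and work in their joint filtration. Given a nonempty group $G_k\subseteq[n']$ with signs $\omega_i=\pm1$, define its mass by
$$N_k(t):=\sum_{i\in G_k}u_k(t,\omega_iX_{t,i}).$$
Put $g_i:=\partial_xu_k(t,\omega_iX_{t,i})$ for $i\in G_k$ and $g_i:=0$ otherwise. Let $g:=\sum_ig_i$ and $\gamma_i:=g_i/g$. To *steer the group at rate $R_t$* means to run
$$\omega_i\,\mathrm dX_{t,i}=h\,\mathrm dW_t+\sqrt{1-h^2}\;v_i(\gamma)\cdot\mathrm dZ_t,\qquad i\in G_k,$$
where $h$ is $R_t/g$ truncated to $[-1/2,1/2]$. For bounded adapted $R$ the coefficients are bounded and locally Lipschitz, so there is a unique strong solution.

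By Itô's formula, (7) and Lemma 4.4,
$$\mathrm dN_k=R_t\,\mathrm dW_t\tag{8}$$
for as long as
$$N_k>2e^{2\eta}\max_{i\in G_k}u_k(t,\omega_iX_{t,i})\qquad\text{and}\qquad|R_t|<\theta_kN_k/2.\tag{9}$$
Indeed, the first condition puts $\gamma$ in $\Delta$, and the second means that $h$ is not truncated.

### 4.3. Forming the groups

For $1\le k\le J$ let
$$E_k:=\big\{x\in\mathbb R^k:\ |x_j|<b\sqrt{t_j}\ \text{ for }j<k,\quad b\sqrt{t_k}<|x_k|<2b\sqrt{t_k}\big\}.$$
Write $B^{k}_i:=(B_{t_1,i},\dots,B_{t_k,i})$. At time $t_k$ we form the group $G_k:=\{i\le n':B_i^k\in E_k\}$, with signs $\omega_i:=\operatorname{sign}B_{t_k,i}$. A coordinate $i\le n'$ follows $\mathrm dX_{t,i}=\mathrm dB_{t,i}$ whenever it is not being steered. The groups are disjoint, so $X_{t_k,i}=B_{t_k,i}$ for $i\in G_k$.

The initial mass of each group is close to its mean with high probability. We need it to be so with certainty. The remaining $2J$ coordinates achieve this by turning any deviation into an exit.

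**Lemma 4.5.** The last $2J$ coordinates can be chosen as Brownian motions such that, for every $k\le J$, almost surely on $\{\tau_c>t_k\}$,
$$N_k(t_k)\ge\eta\mu+He^\eta\mu.$$

*Proof.* Let $\chi(x):=\min\{1,\operatorname{dist}_\infty(x,\mathbb R^k\setminus E_k)\}$ and $f_k(x):=u_k(t_k,|x_k|)\chi(x)$. Then $N_k(t_k)\ge\sum_{i\le n'}f_k(B_i^k)$.

We first compute the mean. By symmetry and the Cameron–Martin formula,
$$\mathrm E[f_k(B_i^k)]=2\nu\int_{\theta_k}^{e^\eta\theta_k}e^{-\theta^2/2}\,\mathrm E_\theta[\chi(B_i^k);\,B_{t_k,i}>0]\,\frac{\mathrm d\theta}\theta,$$
where under $\mathrm E_\theta$ the Brownian motion has drift $\theta$. Write $\theta=e^r\theta_k$ with $r\in(0,\eta)$ fixed. Then $B_{t_j,i}/\sqrt{t_j}$ is normal with variance $1$ and mean $be^{r-\eta(k-j)}$. This mean is at most $be^{r-\eta}<b$ for $j<k$, and it equals $be^r\in(b,2b)$ for $j=k$. A union bound shows that the inner expectation is at least $1-O(J)e^{-\delta_rb^2}$ for some $\delta_r>0$. Also $\theta_k\le b/c\to0$. Dominated convergence gives, uniformly in $k\le J$,
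$$n'\,\mathrm E[f_k(B_i^k)]=(1-o(1))\,2\eta n\nu\ge(1-o(1))\,\rho_0/D.\tag{10}$$

Next we control the deviation. For $|x_k|\le2b\sqrt{t_k}$, both $u_k(t_k,|x_k|)$ and $\partial_xu_k(t_k,|x_k|)$ are at most $\eta\nu e^{3b^2}$. So $f_k$ is $\Lambda$-Lipschitz for the $\ell_\infty$-norm, with $\Lambda:=\nu e^{3b^2}$. The Clark–Ocone formula [11, §1.3] writes $f_k(B_i^k)-\mathrm E[f_k(B_i^k)]$ as the integral against $\mathrm dB_{t,i}$ of
$$\mathrm E\Big[\sum_{j\le k:\,t_j\ge t}\partial_jf_k(B_i^k)\ \Big|\ \mathcal F_t\Big],$$
and this integrand is bounded by $\Lambda$. Hence the martingale
$$Q_t:=\frac1{\Lambda\sqrt n}\sum_{i\le n'}\Big(\mathrm E[f_k(B_i^k)\mid\mathcal F_t]-\mathrm E[f_k(B_i^k)]\Big)$$
has $\mathrm d[Q]_t=\beta_t\,\mathrm dt$ with $\beta_t\le1$, and it is orthogonal to $W$.

Assign to $k$ the two coordinates
$$Q_t\pm\int_0^t\sqrt{1-\beta_s}\,\mathrm dW_s.$$
Both are Brownian motions, and their average is $Q$. So on $\{\tau_c>t_k\}$ we have $|Q_{t_k}|\le c\sqrt{1+t_k}$. On this event $\sum_if_k(B_i^k)$ differs from its mean by at most
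$$\Lambda\sqrt n\;c\sqrt{1+t_J}\le\sqrt\nu\,e^{3b^2}c^{O(1)}\le e^{-c^2/5}.$$
Finally, $\eta\mu+He^\eta\mu\le2e^{5\eta}\mu\le e^{-\eta}\rho_0/D$, so the claim follows from (10). $\square$

### 4.4. The coupling

*Proof of Theorem 4.1.* We describe the process up to $\tau_c$, after which all coordinates may follow $\mathrm dW$. Every coordinate is the integral of a unit vector against $(B,W,Z)$, so $X$ is a coupling by Lévy's characterization. All assertions below concern times before $\tau_c$.

Round $j$ occupies $[t_j,t_{j+1}]$, and its *live* groups are the $G_k$ with $\max\{1,j-D\}\le k\le j$. We play rounds until a group of mass at least $H$ is declared the *winner*. At the start of round $j$ we maintain
$$N_k(t_j)\ge\eta\mu+He^\eta s_k\qquad\text{for all live }k,\tag{11}$$
where the $s_k$ are the stakes after step 1 of round $j$ in Section 4.1. For the newly formed group, (11) is supplied by Lemma 4.5.

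*One round.* Write $q:=q_j$. If $q=1$, declare $G_{j-D}$ the winner. Otherwise let
$$\xi_t:=q+\sigma(W_t-W_{t_j}),\qquad\sigma^{-2}:=\eta\,(t_{j+1}-t_j).$$
Let $\zeta$ be the minimum of $t_{j+1}$ and the first time $t\ge t_j$ at which $\xi_t\in\{0,1\}$. If $q=0$, then $\zeta=t_j$. On $[t_j,\zeta]$ we steer

* the oldest group $G_{j-D}$ at rate $H\sigma\big(1+\eta(1-2\xi_t)\big)$;
* every other live group $G_k$ at rate $-He^\eta\sigma s_k/(1-q)$.

The first rate is the volatility of the martingale
$$H\big(\xi_t+\eta\,\xi_t(1-\xi_t)+\eta\sigma^2(t-t_j)\big),$$
whose initial value is at most $He^\eta q$. As long as (9) holds, (8) and (11) therefore give
$$N_{j-D}(t)\ge\eta\mu+H\Big(\xi_t+\frac{t-t_j}{t_{j+1}-t_j}\Big),\qquad N_k(t)\ge\eta\mu+He^\eta s_k\frac{1-\xi_t}{1-q}\quad(k>j-D).\tag{12}$$

We check that (9) cannot fail. At a first time of failure, (12) would still hold by continuity, so every live mass would be at least $\eta\mu$, which has order $1/L$. By Lemma 4.3(ii), each term of a live mass is at most $ce^{-c^2/8}$. This gives the first condition in (9). Since $s_k\le1-q$ for $k>j-D$, all rates are $O(t_j^{-1/2})$. On the other hand $\theta_kN_k\ge\theta_j\eta\mu$, which has order $L\,t_j^{-1/2}$. This gives the second condition. Hence (12) holds on all of $[t_j,\zeta]$.

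If $\xi_\zeta>0$, then either $\xi_\zeta=1$ or $\zeta=t_{j+1}$. In both cases $N_{j-D}(\zeta)\ge H$, and we declare $G_{j-D}$ the winner.

If $\xi_\zeta=0$, we stop steering $G_{j-D}$, if present, and steer the other live groups at rate $0$ until $t_{j+1}$. By the same check of (9), their masses stay constant. So (12) gives (11) for round $j+1$.

*The exit.* By Lemma 4.2, a winner $G_k$ is declared by time $t_J$. From then on we steer it at rate $0$ and steer no other group. By Lemma 4.3(i),
$$N_k\ge H=2e^{3\eta}>2e^{2\eta}\max_{i\in G_k}u_k(t,\omega_iX_{t,i}).$$
Thus (9) persists, and $N_k$ stays constant until $\tau_c$.

Let $T:=9c^2/\theta_J^2$, so that $t_J\le T=c^{O(1)}$. On $\{\tau_c>T\}$, Lemma 4.3(iii) would give $N_k(T)\le nce^{-2c^2}<H$, a contradiction. Hence $\tau_c\le T$ almost surely. $\square$

For bounded $\rho$, a power of $c$ is necessary in Theorem 4.1. Since $\psi_{\alpha(c)}(c)=1$, Proposition 2.2 with $n=1$ shows that one coordinate exits by time $T$ with probability at most $\alpha(c)\ln(1+T)$. If $\tau_c\le T$ almost surely, the union bound then gives $\ln(1+T)\ge(2-o(1))(\ln c)/\rho$.

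## 5. Properties of the Confluent Hypergeometric Function

Write $w=x^2/2$, and let $(\cdot)_k$ be the rising factorial. The series defining $M$ gives
$$\psi_a(x)=\sum_{k\ge1}d_kw^k,\qquad d_k=\frac{a\,(1-a)_{k-1}}{(1/2)_k\,k!}>0.$$
In particular,
$$d_1=2a,\qquad\frac{d_{k+1}}{d_k}=\frac{k-a}{(k+\frac12)(k+1)}.\tag{13}$$

**Lemma 5.1.** With $C_a$ as in (5),
$$\psi_a(x)=C_a\int_0^\infty e^{-\theta^2/2}\big(\cosh(\theta x)-1\big)\frac{\mathrm d\theta}{\theta^{1+2a}}.\tag{14}$$
Moreover, (5) holds.

*Proof.* Expand the hyperbolic cosine and use
$$\int_0^\infty e^{-\theta^2/2}\theta^{2k-1-2a}\,\mathrm d\theta=2^{k-1-a}\Gamma(k-a),\qquad(2k)!=4^kk!\,(1/2)_k.$$
The coefficient of $w^k$ on the right of (14) is then $d_k$. Integration by parts gives $C_a\int_0^\infty(1-e^{-\theta^2/2})\theta^{-1-2a}\,\mathrm d\theta=1$. Subtracting this from (14) proves (5) for $t=1$, and rescaling $\theta$ proves it for all $t>0$. $\square$

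*Proof of Lemma 2.1.* Part (i) follows from the positivity of the $d_k$ and from comparing coefficients using (13).

For (ii), (13) gives
$$\psi_a(x)+2a-\frac{\psi_a'(x)}x=\Big(a+\frac12\Big)\sum_{k\ge1}\frac{d_kw^k}{k+\frac12}=\frac{a+\frac12}w\sum_{k\ge1}\frac{k+1}{k-a}\,d_{k+1}w^{k+1}.$$
Since $a\le1/2$, this quantity lies between $0$ and $4\psi_a(x)/w=8\psi_a(x)/x^2$. Both inequalities follow.

For (iii), take $x=c$ in (14) and keep only the range $|\theta-c|\le\sqrt c$. Since $a\to0$, we have $C_a=(2+o(1))a$. On this range,
$$\cosh(\theta c)-1=\big(\tfrac12-o(1)\big)e^{\theta c},\qquad\theta^{-1-2a}=\frac{1+o(1)}{ec},$$
where the second estimate uses $c^{2a}=e$. Therefore
$$\psi_a(c)\ge(1-o(1))\,\frac{a\sqrt{2\pi}\,e^{c^2/2}}{ec}=\frac{1-o(1)}{e\,\nu(c)\ln(c^2)}.\qquad\square$$
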